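\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rmq}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large False canonical correlations of the minimum covariance determinant estimator: a phase transition at coverage $5/9$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Multiple-set canonical analysis based on the minimum covariance determinant (MCD) can find correlation between independent blocks, even in the population. We ask how much it can find. The answer changes abruptly when the retained proportion $\gamma$ crosses $5/9$. For $\gamma>5/9$, the sum of the squared canonical coefficients is bounded uniformly over the distributions and dimensions of the blocks, with no moment or symmetry assumption. For $\gamma<5/9$, which includes the maximal breakdown choice $\gamma=1/2$, the number of false canonical correlations close to $1$ can be proportional to the dimension. As $\gamma\to1$, the worst population value of the MCD statistic for mutual non-correlation, over all dimensions and all numbers of blocks, is asymptotic to the trimmed proportion $1-\gamma$.

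\section{Introduction}

Canonical analysis is usually made robust by replacing the covariance matrix with a robust scatter matrix (\cite{crouxdehon}, \cite{taskinen}). A standard choice is the MCD (\cite{rousseeuw}, \cite{butler}, \cite{cator}), which keeps the proportion $\gamma$ of the data having the smallest covariance determinant. Demby Bivigou and Nkiet \cite{demby} used it in multiple-set linear canonical analysis (MSLCA, see \cite{nkiet}) and derived a test for mutual non-correlation under an elliptical model. An elliptical vector with independent blocks is Gaussian, so their theory does not cover independent non-Gaussian blocks. For such blocks, robust scatter matrices need not be block diagonal, as Oja, Sirki\"a and Eriksson \cite{oja} observed. The closest work to ours is that of Nordhausen and Tyler \cite{nordhausen}. They proved that a single-valued scatter functional is block diagonal when all but one of the independent blocks are symmetric. They also gave two independent variables to which the minimum volume ellipsoid assigns correlation $-1/2$, and showed the effect for the MCD by simulation. We know of no general upper bound on the correlation that the MCD can create, even between two scalar variables.

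In this paper we locate the coverage above which a dimension-free bound exists. Section 2 defines the worst false correlation. Section 3 shows that it is finite for $\gamma>5/9$ and infinite for $\gamma<5/9$, and gives a sharp logarithmic bound below the threshold. Section 4 gives its exact asymptotics as $\gamma\to1$, and Section 5 draws the consequences for testing. All proofs are in Section 6.

\section{Robust MSLCA of independent blocks}

\subsection{The MCD functional}

Let $X=(X_1,\dots,X_K)$ have distribution $P$, where $K\ge2$ and $X_k\in\mathbb R^{p_k}$, and put $q=p_1+\dots+p_K$. Fix a \emph{coverage} $\gamma\in(0,1)$. A probability $Q$ with finite second moments is \emph{admissible} if $\gamma Q=wP$ for a Borel function $w$ with values in $[0,1]$. Its covariance matrix is denoted by $V(Q)$. An \emph{MCD solution} is an admissible $Q$ minimizing $\det V(Q)$. We make two assumptions:

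\medskip
\noindent$(\mathcal A_1)$: $P(H)<\gamma$ for every affine hyperplane $H$;

\smallskip
\noindent$(\mathcal A_2)$: the blocks are independent, that is, $P=P_1\otimes\dots\otimes P_K$.
\medskip

\noindent Assumption $(\mathcal A_1)$ holds whenever $P$ has a density. It implies that MCD solutions exist and have positive definite covariance matrices \cite[Proposition 3.1 and Theorem 3.1]{cator}. Solutions are affine equivariant. They need not be unique, and our results apply to all of them.

\subsection{False correlation}

We write $\|\cdot\|$ for the Hilbert--Schmidt norm and $f(A)$ for the block diagonal part of a matrix $A$. Symmetric matrices are compared in the positive semidefinite order. For an MCD solution $Q$ with $V=V(Q)$, the robust canonical coefficients $\rho_1\ge\dots\ge\rho_q$ are the eigenvalues of
\[
T=f(V)^{-1/2}\,V\,f(V)^{-1/2}-I .
\]
The singular values of its block $T_{k\ell}$ are the canonical correlations between $X_k$ and $X_\ell$ under $Q$. The population value of the test statistic of \cite{demby} is
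\[
S_\gamma=\sum_{k<\ell}\|T_{k\ell}\|^2=\frac12\sum_{j=1}^q\rho_j^2 .
\]
Let $s_K(\gamma)$ be the supremum of $S_\gamma$ over all dimensions $p_1,\dots,p_K$, all $P$ satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$, and all MCD solutions.

\begin{Rmq}\rm
Admissibility alone gives no bound, however close $\gamma$ is to $1$. Take two independent labels, equal to $0$ with probability $\sqrt\gamma$ and otherwise uniform on $\{1,\dots,m\}$. Let each block consist of the $m$ indicators of the nonzero values of its label, plus a little noise. Conditioning on equal labels is admissible and produces $m$ canonical correlations close to $1$. A bound must therefore use the minimality of the determinant.
\end{Rmq}

\section{The phase transition}

Our main result is the following.

\begin{Theo}\label{main}
Let $K\ge2$.

\noindent(i) If $\gamma>5/9$, then $s_K(\gamma)\le K^2C(\gamma)$, where $C(\gamma)<\infty$ depends only on $\gamma$.

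\noindent(ii) If $\gamma<5/9$, then $s_K(\gamma)=\infty$. More precisely, let $0<r<1$. For every large $m$ there are independent blocks, each a finite Gaussian mixture, with $q\le C(\gamma,r,K)\,m$, such that $T_{12}$ has at least $m$ singular values greater than $r$ for every MCD solution.
\end{Theo}

\noindent The two customary coverages, $1/2$ and $3/4$, thus lie on opposite sides of the transition.

\begin{Rmq}\rm
The threshold comes from a $2\times2$ table. Suppose that each of two blocks has two classes, with probabilities $2/3$ and $1/3$. The diagonal cells have total mass $4/9+1/9=5/9$, and each off-diagonal cell can hold exactly twice the mass of the small diagonal cell. This is just enough to reproduce the marginals of the diagonal, on average, by tossing a coin between a subset of the large row and a subset of the large column. The proof of (i) rests on random competitors of this kind.
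\end{Rmq}

\noindent Below the threshold, many false correlations can occur only if the largest one is exponentially close to $1$.

\begin{Theo}\label{logbound}
Suppose that $K=2$ and that $(\mathcal A_1)$ and $(\mathcal A_2)$ hold. For every $\gamma\in(0,1)$ and every MCD solution,
\[
S_\gamma\le\frac C\gamma\,\log\frac e{1-\rho_1},
\]
where $C$ is an absolute constant. For $\gamma<5/9$, the examples of Theorem \ref{main}(ii) satisfy $S_\gamma\ge c\log(e/(1-\rho_1))$ with $c=c(\gamma,r)>0$.
\end{Theo}

\section{Asymptotics for light trimming}

When little mass is trimmed, the bound no longer depends on $K$, and its leading term can be identified.

\begin{Theo}\label{light}
There are absolute constants $\gamma_0<1$ and $C$ such that, for $\gamma_0\le\gamma<1$,
\[
1-\gamma\ \le\ s_2(\gamma)\ \le\ \sup_{K\ge2}s_K(\gamma)\ \le\ (1-\gamma)+C(1-\gamma)^{19/18}.
\]
The first inequality holds for all $\gamma>3/4$.
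\end{Theo}

\begin{Rmq}\rm
The lower bound comes from two Bernoulli variables, for which the MCD keeps three corners of a square. The same configuration appears in the minimum volume ellipsoid example of \cite{nordhausen}. To first order, nothing worse happens in any dimension or with any number of blocks.
\end{Rmq}

\begin{Rmq}\rm
We do not settle the case $\gamma=5/9$, nor whether the factor $K^2$ can be removed for $5/9<\gamma<\gamma_0$. The constants $C(\gamma)$ and $C$ given by our proofs are too large for numerical use.
\end{Rmq}

\section{Testing for mutual non-correlation}

Let $\widetilde V_n$ be the MCD estimator based on $\lceil n\gamma\rceil$ of $n$ i.i.d.\ observations. The statistic $\widetilde S_n$ of \cite{demby} is obtained by substituting $\widetilde V_n$ for $V$ in $S_\gamma$.

\begin{Cor}\label{test}
Consider the rule that rejects when $\widetilde S_n>t$, for a fixed $t>0$.

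\noindent(i) If $t>s_K(\gamma)$, its rejection probability tends to $0$ for all independent blocks having densities.

\noindent(ii) Suppose that $\gamma<5/9$, or that $K=2$, $\gamma>3/4$ and $t<1-\gamma$. Then its rejection probability tends to $1$ for some independent blocks having densities and moments of all orders.
\end{Cor}

\noindent In case (ii) the blocks are mutually uncorrelated and yet $n\widetilde S_n\to\infty$. The chi-square limit obtained in \cite{demby} under ellipticity therefore does not extend to independent blocks.

\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Two preliminary lemmas}

The first lemma uses the classical comparison of canonical correlations with the mean square contingency (see \cite{lancaster}).

\begin{Lem}\label{bessel}
Assume $(\mathcal A_2)$, and let $\varphi_k$ be vector-valued functions of $x_k$.

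\noindent(i) If $\int\varphi_k\varphi_k^TdP_k\le I$ for $k=1,2$, then $\|\int h\,\varphi_1\varphi_2^TdP\|^2\le\int h^2dP$ for all $h\in L^2(P)$.

\noindent(ii) Let $0\le w_0\le1$, $\int w_0\,dP=1-\eta_0>0$, $a_k=\E(w_0\mid X_k)$ and $0<\theta\le1$. Suppose that, wherever $w_0>0$, at most one of the $a_k$ is smaller than $\theta$. Let $Q_0$ be a positive multiple of $w_0P$. If $\int\varphi_k\,dQ_0=0$ and $\int\varphi_k\varphi_k^TdQ_0\le I$ for all $k$, then
\[
\sum_{k<\ell}\Big\|\int\varphi_k\varphi_\ell^T\,dQ_0\Big\|^2\le\big(1+K(\theta^{1-K}-1)\big)\,\eta_0 .
\]
\end{Lem}

\noindent\textit{Proof.} Each $\varphi_k$ is the image of an orthonormal system under a contraction, so (i) is Bessel's inequality. In (ii) we may rescale so that $Q_0$ is a probability. Its density with respect to the product $\bar Q$ of its marginals is $L=(1-\eta_0)^{K-1}w_0/\prod_ka_k$. Bessel's inequality in $L^2(\bar Q)$ bounds the sum by
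\[
\int L^2d\bar Q-1\le(1-\eta_0)^{K-2}\int\frac{w_0}{\prod_ka_k}\,dP-1 .
\]
Telescoping, with the smallest $a_k$ placed last, gives $\prod_ka_k^{-1}\le1+\theta^{1-K}\sum_k(a_k^{-1}-1)$ wherever $w_0>0$. Also $\int w_0(a_k^{-1}-1)\,dP\le\eta_0$. The last integral in the display is therefore at most
\[
1+(K-2)\eta_0+\big(1+K(\theta^{1-K}-1)\big)\eta_0 .
\]
We conclude with $(1-\eta_0)^{K-2}(1+(K-2)\eta_0)\le1$. \hfill$\square$

\bigskip

\noindent Put $\psi(t)=t-\log(1+t)$ and $\psi_\kappa(t)=\kappa\,\psi(t/\kappa)$. These functions are convex, nonnegative and increasing on $[0,\infty)$. From $\psi(t)=\int_0^ts(1+s)^{-1}ds$ and $\log(1+t)\le\sqrt t$ we get
\begin{equation}\label{psi}
\psi_\kappa(t)\ge\frac{t^2}{2(\kappa+t)}\quad(t\ge0),\qquad \psi_\kappa(t)\ge t-\sqrt\kappa\quad(0\le t\le1).
\end{equation}
For $0<\sigma\le1/2$, let $r_0=\sigma/24$ and $\kappa_\sigma=(\sigma r_0^2/8)^2$.

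\begin{Lem}\label{scalar}
Let $\lambda_1,\lambda_2\ge\sigma$, $\lambda_1+\lambda_2=1$, $0\le\varepsilon\le\lambda_1\lambda_2$ and $0<\kappa\le\kappa_\sigma$. Suppose that $r,b\ge0$ and, for $k=1,2$,
\[
0\le t_k\le n_k,\qquad 0<1-d_k\le(1+\varepsilon)(1-n_k),\qquad r\le\min\big(\sqrt{n_1n_2},\,b+\sqrt{t_1t_2}\big).
\]
Then, with $C_\sigma$ depending only on $\sigma$,
\[
Z:=\log(1-r^2)+\sum_{k=1}^2\lambda_k\big(\psi(-d_k)+\psi_\kappa(t_k)\big)\ge\frac\sigma4\,r^2-C_\sigma b^2 .
\]
\end{Lem}

\noindent\textit{Proof.} Suppose first that $r\le r_0$. Since $\max(t_1,t_2)\ge(r-b)_+$ and $\kappa\le r_0$, (\ref{psi}) gives $Z\ge-2r^2+6(r-b)_+^2\ge r^2-6b^2$.

Now let $r>r_0$. There are $m_k\in(0,n_k]$ with $m_1m_2=r^2$ and $t_k\ge m_k(1-2b/r)$. Indeed, if $t_1t_2\ge r^2$, choose $m_k\le t_k$. Otherwise choose $m_k\in[t_k,n_k]$, and note that $t_k/m_k\ge t_1t_2/r^2\ge1-2b/r$. Put $\bar m=\lambda_1m_1+\lambda_2m_2$, so that $r^2\le\bar m\le1$. As $d_k-m_k\ge-\varepsilon(1-m_k)$, convexity gives
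\[
\psi(-d_k)\ge\psi(-m_k)+\frac{m_k}{1-m_k}(d_k-m_k)\ge-\log(1-m_k)-(1+\varepsilon)m_k .
\]
With $x=(1-m_2)/(1-m_1)$, we have
\begin{align*}
\log(1-r^2)-\sum_k\lambda_k\log(1-m_k)
&=\lambda_1\log(1+m_1x)+\lambda_2\log(1+m_2/x)\\
&\ge\lambda_1m_1\log(1+x)+\lambda_2m_2\log(1+1/x)\\
&\ge\bar m\,\big(\lambda_1\log(1+x)+\lambda_2\log(1+1/x)\big)\\
&\ge-\bar m\,(\lambda_1\log\lambda_1+\lambda_2\log\lambda_2)\ \ge\ 2\lambda_1\lambda_2\bar m .
\end{align*}
Here we used, in turn, concavity of the logarithm, Chebyshev's sum inequality ($m_1\ge m_2$ exactly when $x\ge1$), minimization in $x$, and $-\log\lambda\ge1-\lambda$. Together with (\ref{psi}), this yields
\[
Z\ge(2\lambda_1\lambda_2-\varepsilon)\bar m-\frac{2b}r-\sqrt\kappa\ge\frac\sigma2r^2-\frac{2br}{r_0^2}-\frac\sigma8r^2\ge\frac\sigma4r^2-C_\sigma b^2 .
\]
\hfill$\square$

\subsection{An exchange lemma}

In this subsection $K=2$, we write $x=(y,z)$, and $Q=wP/\gamma$ is an MCD solution with covariance $V$. The basic move replaces two retained points $(y,z)$, $(y',z')$ by two trimmed points $(y,z')$, $(y',z)$. This is Ryser's interchange \cite{ryser}. We carry it out only on average, through random competitors whose marginals fluctuate strongly, and gain from the concavity of $\log\det$.

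Let $B=F_1\times F_2$ be a Borel rectangle and let $U_k$ be the complement of $F_k$. For $(y,z)\in B$ and a number $g\in(0,\gamma]$, put
\begin{gather*}
G(y,z)=\int_{U_1\times U_2}\big(1-w(y,z')\big)\big(1-w(y',z)\big)\,w(y',z')\,dP(y',z'),\\
u_1(y)=\frac1g\int_{F_2}w(y,\cdot)\,dP_2,\qquad u_2(z)=\frac1g\int_{F_1}w(\cdot,z)\,dP_1,\qquad \varepsilon=\frac1g\int_Bw\,dP .
\end{gather*}
We suppose that, for some $\sigma>0$ and $0<\theta\le1$:

\medskip
\noindent$(\mathcal C_1)$: $G\ge g$ on $B$;

\smallskip
\noindent$(\mathcal C_2)$: there are $\ell_1,\ell_2\ge0$ with $\ell_1+\ell_2\le1-2\sigma$, $\varepsilon\le\ell_1\ell_2$, and $P_k(U_k)\,u_k\le\ell_k$ on $F_k$;

\smallskip
\noindent$(\mathcal C_3)$: $\E(w\mid X_k)\ge\theta$ on $U_k$, for $k=1,2$.
\medskip

\noindent Then $\beta:=Q(B)\le\varepsilon\le1/4$. Let $Q_0=\1_{B^c}Q$. We choose affine coordinates in each block so that $\int x\,dQ_0=0$ and $M=\int xx^TdQ$ has identity diagonal blocks. Put
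\[
N=\int_Bxx^TdQ,\quad D=f(M-N),\quad \widetilde M=D+N=\begin{pmatrix}I&N_{12}\\N_{21}&I\end{pmatrix},\quad \chi^2=\frac2\theta\big(1-\gamma+P(B)\big).
\]
The mean of $Q$ is $\bar x=\int_Bx\,dQ$, so $\bar x\bar x^T\le\beta M$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{centre}
(1-\beta)M\le V\le M,\qquad\log\det V\ge\log\det M-2\beta .
\end{equation}

\begin{Lem}\label{exchange}
Assume $(\mathcal A_1)$, $(\mathcal A_2)$ and $(\mathcal C_1)$ to $(\mathcal C_3)$. Let $0<\kappa\le\kappa_\sigma$. Put $\omega^2=2P(B)/g$ if $u_k\le\kappa/4$ on $F_k$ for both $k$, and $\omega^2=6/(\kappa g)$ otherwise.

\noindent(i) There are matrices $E_1,E_2\ge0$ with $\sigma\tr\psi_\kappa(E_k)\le-\log\det V$ such that, for every Borel set $B'\subset B$,
\[
\Big\|\int_{B'}yz^TdQ\Big\|\le4\omega+\sqrt{\|E_1\|\,\|E_2\|}.
\]
(ii) If $M\ge\vartheta\widetilde M$ with $0<\vartheta\le1$, then
\[
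\max\big(S_\gamma,\|M_{12}\|^2\big)\le C_\sigma\big(\omega^2+\chi^2\log(e/\vartheta)\big).
\]
One can always take $\vartheta=(1-\rho_1)/3$, and one can take $\vartheta=1/2$ if $\chi\le1/3$.
\end{Lem}

\noindent\textit{Proof. Step 1: the competitors.} Choose $\lambda_1\ge\ell_2+\sigma$ and $\lambda_2\ge\ell_1+\sigma$ with $\lambda_1+\lambda_2=1$. Then $\varepsilon\le\lambda_1\lambda_2$. Define a measure on $B\times(U_1\times U_2)$ by
\[
d\Pi=\frac{(1-w(y,z'))(1-w(y',z))\,w(y',z')}{G(y,z)}\,dQ(y,z)\,dP(y',z').
\]
Its $(y,z)$-marginal is $\1_BQ$. Split $\{y\in F_1:u_1(y)>0\}$ into the levels
\[
L_0=\{u_1>\kappa/4\},\qquad L_i=\{2^{-i-2}\kappa<u_1\le2^{-i-1}\kappa\}\quad(i\ge1),
\]
and put $\varepsilon_i=\int_{L_i}u_1\,dP_1$, so that $\sum_i\varepsilon_i=\varepsilon$. Let $\mu_i$ and $\nu_i$ be the $(y,z')$-marginal and the $(y',z')$-marginal of $\1_{\{y\in L_i\}}\Pi$. By $(\mathcal C_1)$,
\begin{equation}\label{load}
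\gamma\mu_i\le P_1(U_1)\,u_1\1_{L_i}\,(1-w)P,\qquad\nu_i\le\varepsilon_iQ_0 .
\end{equation}
Let $c_0=\lambda_1/(\lambda_2-\kappa\lambda_1)$ and $c_i=2^i/\kappa$ for $i\ge1$, so that $\sum_{i\ge0}\lambda_1/c_i=\lambda_2$. The competitors are
\[
Q^{(i)}=Q_0+\sum_{j\ge0}\mu_j+c_i(\mu_i-\nu_i),\qquad i\ge0 .
\]
Each has mass $1$ and finite second moments. By (\ref{load}) and $(\mathcal C_2)$, $Q^{(i)}$ is admissible if $c_i\varepsilon_i\le1$ and $(1+c_i)P_1(U_1)u_1\le1$ on $L_i$. For $i\ge1$, both conditions follow from $c_iu_1\le1/2$ on $L_i$. For $i=0$, they follow from $\varepsilon\le\ell_1$ and $(1+c_0)\ell_1\le\ell_1/(\lambda_2-\kappa\lambda_1)\le1$.

\medskip
\noindent\textit{Step 2: averaging.} Put
\[
\Delta_{1,i}=\int_{\{y\in L_i\}}(yy^T-y'y'^T)\,d\Pi,\qquad\Delta_1=\sum_{i\ge0}\Delta_{1,i},\qquad\Delta_2=\int(zz^T-z'z'^T)\,d\Pi .
\]
The measures $\mu_i$ and $\nu_i$ have the same second marginal. The second moment matrix of $Q^{(i)}$ therefore has diagonal blocks $I+c_i\Delta_{1,i}$ and $I-\Delta_2$. By minimality and Fischer's determinant inequality, both blocks are positive definite and
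\[
\log\det V\le c_i\tr\Delta_{1,i}-\tr\psi(c_i\Delta_{1,i})-\tr\Delta_2-\tr\psi(-\Delta_2).
\]
Let $E_1=\sum_{i\ge1}\Delta_{1,i}^+$, where $A^+$ is the positive part of $A$. Since $A\mapsto\tr\psi(A)$ is convex,
\[
\sum_{i\ge0}c_i^{-1}\tr\psi(c_i\Delta_{1,i})\ge\kappa\sum_{i\ge1}2^{-i}\tr\psi(2^i\Delta_{1,i}^+/\kappa)\ge\tr\psi_\kappa(E_1).
\]
Summing the determinant inequalities with weights $\lambda_1/c_i$ now gives
\[
\lambda_2\log\det V\le\lambda_1\tr\Delta_1-\lambda_2\tr\Delta_2-\lambda_1\tr\psi_\kappa(E_1)-\lambda_2\tr\psi(-\Delta_2).
\]
Exchange the roles of the two blocks, which defines $E_2$, and add the two inequalities. The linear terms cancel, and we obtain
\begin{equation}\label{key}
\sum_{k=1}^2\lambda_k\big(\tr\psi(-\Delta_k)+\tr\psi_\kappa(E_k)\big)\le-\log\det V .
\end{equation}
Moreover, $\sum_i\nu_i\le\varepsilon Q_0$ gives
\begin{equation}\label{dk}
0<I-\Delta_k\le(1+\varepsilon)(I-N_{kk}),
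\end{equation}
and in particular $D>0$.

\medskip
\noindent\textit{Step 3: proof of (i).} We split $y=\xi_1(y)+e_1(y)$ on $F_1$. Put $\xi_1=y$ on $L_0$. For $i\ge1$ with $\varepsilon_i>0$, (\ref{load}) gives
\[
\int_{L_i\times F_2}yy^TdQ\le A_i:=\Delta_{1,i}^++\varepsilon_iI,
\]
and we put $\xi_1=\varepsilon_iA_i^{-1}y$ on $L_i$, so that $e_1=\Delta_{1,i}^+A_i^{-1}y$. Elsewhere put $\xi_1=0$. For $i\ge1$, the $Q$-integrals of $\xi_1\xi_1^T$ and $e_1e_1^T$ over $L_i\times F_2$ are at most $\varepsilon_iI$ and $\Delta_{1,i}^+$ respectively. Thus
\[
\int_Be_1e_1^TdQ\le E_1,\qquad\int_B\xi_1\xi_1^TdQ\le(1+\varepsilon)I .
\]
The first marginal of $\1_BQ$ has $P_1$-density $gu_1/\gamma$ on $F_1$. Hence $\int_{L_i}\xi_1\xi_1^TdP_1$ is at most $2\gamma P_1(L_i)I/g$ for $i\ge1$, and at most $4\gamma I/(\kappa g)$ for $i=0$. In both cases of the definition of $\omega$, it follows that
\[
P_2(F_2)\int_{F_1}\xi_1\xi_1^TdP_1\le\gamma\,\omega^2I .
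\]
Let $B'\subset B$, and let $\varphi(z)$ satisfy $\int_B\varphi\varphi^TdQ\le I$. Put $a(z)=\int w\1_{B'}\,dP_1$. Apply Lemma \ref{bessel}(i) to multiples of $\xi_1$ and $\varphi\sqrt a$, with $h=w\1_{B'}/\sqrt a$. Since $\int h^2dP\le P_2(F_2)$, we get $\|\int_{B'}\xi_1\varphi^TdQ\|\le\omega$. Splitting $z=\xi_2+e_2$ in the same way, we conclude that
\begin{equation}\label{errors}
\Big\|\int_{B'}\xi_1z^TdQ\Big\|+\Big\|\int_{B'}y\,\xi_2^TdQ\Big\|+\Big\|\int_{B'}\xi_1\xi_2^TdQ\Big\|\le4\omega .
\end{equation}
Now $yz^T=e_1e_2^T+\xi_1z^T+y\xi_2^T-\xi_1\xi_2^T$. Also $\|\int_{B'}e_1e_2^TdQ\|^2\le\|E_1\|\,\|E_2\|$, by the Cauchy--Schwarz inequality in singular bases. With (\ref{key}), this proves (i).

\medskip
\noindent\textit{Step 4: proof of (ii).} Choose orthonormal bases in which $N_{12}$ is diagonal, with entries $r_j\ge0$. Let $n_{kj}$ and $d_{kj}$ be the $j$th diagonal entries of $N_{kk}$ and $\Delta_k$, and let $t_{kj}=\min(n_{kj},(E_k)_{jj})$. Let $b_j$ be the sum of the absolute values of the $j$th diagonal entries of the three matrices in (\ref{errors}), for $B'=B$. Then $\sum_jb_j^2\le16\omega^2$.

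Replacing $y$ by $e_1$, or $z$ by $e_2$, or both, changes $r_j=\int_By_jz_j\,dQ$ by at most $b_j$. The Cauchy--Schwarz inequality therefore gives $r_j\le b_j+\sqrt{t_{1j}t_{2j}}$, as well as $r_j\le\sqrt{n_{1j}n_{2j}}$. By (\ref{dk}), Lemma \ref{scalar} applies for each $j$. We sum over $j$, use $\sum_j\phi(A_{jj})\le\tr\phi(A)$ for convex $\phi\ge0$, and apply (\ref{key}) and (\ref{centre}):
\begin{equation}\label{compare}
\frac\sigma4\|N_{12}\|^2-C_\sigma\omega^2\le\log\det\widetilde M-\log\det V\le2\beta-\log\det(I+W),
\end{equation}
where $W=\widetilde M^{-1/2}(M-\widetilde M)\widetilde M^{-1/2}$.

The matrix $M-\widetilde M$ is the off-diagonal part of $\int xx^TdQ_0$. By $(\mathcal C_3)$ and Lemma \ref{bessel}(ii), $\|D^{-1/2}(M-\widetilde M)D^{-1/2}\|^2\le2\chi^2$. Since $D\le\widetilde M$ and $D\le I$, this gives $\|W\|^2\le2\chi^2$ and $\|M_{12}-N_{12}\|\le\chi$. From $\tr(W\widetilde M)=\tr(M-\widetilde M)=0$ we get
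\[
|\tr W|=|\tr W(I-\widetilde M)|\le2\chi\|N_{12}\| .
\]
If $1+t\ge\vartheta$, then $\psi(t)\le4t^2\log(e/\vartheta)$, as one sees by treating $t\ge-1/2$ and $t<-1/2$ separately. As $I+W\ge\vartheta I$,
\[
-\log\det(I+W)=\tr\psi(W)-\tr W\le8\chi^2\log(e/\vartheta)+2\chi\|N_{12}\| .
\]
Insert this in (\ref{compare}) and use $\beta\le\varepsilon\le\omega^2$. The stated bound follows for $\|N_{12}\|^2$, hence for $\|M_{12}\|^2$. It follows for $S_\gamma$ because $\sqrt{S_\gamma}\le(\|M_{12}\|+\beta)/(1-\beta)$.

Finally, $M\ge V\ge(1-\rho_1)f(V)\ge\frac34(1-\rho_1)I$ and $\widetilde M\le2I$, so $\vartheta=(1-\rho_1)/3$ is allowed. If $\chi\le1/3$, then $\|W\|\le1/2$, so $\vartheta=1/2$ is allowed. \hfill$\square$

\subsection{Proof of Theorem \ref{main}(i)}

MCD solutions do not depend on how the coordinates are grouped. The canonical correlations of $X_k$ with $X_\ell$ are dominated by those of $X_k$ with all the other blocks together. It is therefore enough to treat $K=2$. Let $\zeta=\min\big(10^{-4},(\gamma-5/9)/9\big)$. In this subsection, constants depend only on $\zeta$.

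\medskip
\noindent\textit{Construction of $B$.} Let $U_1^0=\{y:\int w(y,\cdot)\,dP_2\ge0.55\}$ and $U_2^0=\emptyset$. Then $P_1(U_1^0)\ge(\gamma-0.55)/0.45\ge1/81$. Define
\begin{align*}
U_1^{j+1}&=U_1^j\cup\Big\{y:\int_{U_2^j}w(y,\cdot)\,dP_2\ge\zeta\Big\},\\
U_2^{j+1}&=U_2^j\cup\Big\{z:\int_{U_1^j}w(\cdot,z)\,dP_1\ge\zeta\Big\}.
\end{align*}
For some $J\le2/\zeta$ we have $\sum_kP_k(U_k^{J+1}\setminus U_k^J)\le\zeta$. Put $U_k=U_k^{J+1}$ and let $F_k$ be its complement. Then $(\mathcal C_3)$ holds with $\theta=\zeta$, and
\begin{equation}\label{cut}
\int_{U_2}w(y,\cdot)\,dP_2\le2\zeta\quad(y\in F_1),\qquad\int_{U_1}w(\cdot,z)\,dP_1\le2\zeta\quad(z\in F_2).
\end{equation}

\noindent\textit{Conditions $(\mathcal C_1)$ and $(\mathcal C_2)$.} Write $\alpha_k=P_k(U_k)$. By (\ref{cut}),
\begin{equation}\label{mass}
\alpha_1\alpha_2+(1-\alpha_1)(1-\alpha_2)\ge\gamma-4\zeta\ge5/9 .
\end{equation}
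Integrating $w$ over $\{y\in U_1^0\}$ gives $0.55\,P_1(U_1^0)\le\alpha_2P_1(U_1^0)+2\zeta$, so $\alpha_2\ge0.55-162\zeta>1/2$. Then (\ref{mass}) forces $\alpha_1>1/2$. Thus $b=\sqrt{P(B)}<1/2$, and $\sqrt{\alpha_1\alpha_2}\le1-b$ by the Cauchy--Schwarz inequality. So $(1-b)^2+b^2\ge5/9$, which gives $P(B)\le1/9$.

By (\ref{cut}), condition $(\mathcal C_1)$ holds with
\[
g=\int_{U_1\times U_2}w\,dP-4\zeta\ge\gamma-\frac19-8\zeta\ge\frac49+\zeta .
\]
Take $\ell_1=\alpha_1(1-\alpha_2)/g$ and $\ell_2=\alpha_2(1-\alpha_1)/g$. Then $\alpha_ku_k\le\ell_k$, and (\ref{mass}) gives $\ell_1+\ell_2\le4/(9g)\le1-2\zeta$. Since $g\le\alpha_1\alpha_2$, we also have $\varepsilon\le P(B)/g\le\ell_1\ell_2$. Hence $(\mathcal C_2)$ holds with $\sigma=\zeta$.

\medskip
\noindent\textit{A lower bound for $\vartheta$.} Let $\varphi_1(y)$ and $\varphi_2(z)$ be linear forms, and let $a$ be the $P_1$-average of $\varphi_1$ over $U_1^0$. Put
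\[
\mathcal E=\int_{B^c}(\varphi_1-\varphi_2)^2\,w\,dP,\qquad H_j=\sum_{k=1}^2\int_{U_k^j}(\varphi_k-a)^2dP_k .
\]
For $y,y'\in U_1^0$ we have $\int\min(w(y,\cdot),w(y',\cdot))\,dP_2\ge0.1$. Multiply the inequality
\[
(\varphi_1(y)-\varphi_1(y'))^2\le2(\varphi_1(y)-\varphi_2(z))^2+2(\varphi_1(y')-\varphi_2(z))^2
\]
by $\min(w(y,z),w(y',z))$, and integrate over $z$ and over $y,y'\in U_1^0$. This gives $H_0\le20\,\mathcal E$. For $y\in U_1^{j+1}\setminus U_1^j$ with $j\le J$,
\[
\zeta(\varphi_1(y)-a)^2\le2\int_{U_2^j}(\varphi_1(y)-\varphi_2)^2w(y,\cdot)\,dP_2+2\int_{U_2^j}(\varphi_2-a)^2dP_2,
\]
and the symmetric inequality holds in the other block. Hence $H_{j+1}\le H_j+2\zeta^{-1}(2\mathcal E+H_j)$, and so $H_{J+1}\le C\mathcal E$.

Every point of $B^c$ has $y\in U_1$ or $z\in U_2$, and the $\varphi_k$ are centred under $Q_0$. Therefore
\[
\int_{B^c}(\varphi_1^2+\varphi_2^2)\,w\,dP\le\sum_k\int_{B^c}(\varphi_k-a)^2w\,dP\le3H_{J+1}+2\mathcal E\le C\mathcal E .
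\]
This says that $M-N\ge\vartheta D$ for some $\vartheta=\vartheta(\zeta)\in(0,1]$, whence $M\ge\vartheta\widetilde M$. Lemma \ref{exchange}(ii), with $\kappa=\kappa_\sigma$, now bounds $S_\gamma$ by a constant depending only on $\zeta$.

\subsection{Proof of Theorem \ref{main}(ii)}

\noindent\textit{The distribution.} Since $\gamma<5/9$, we can fix $t\in(1,2)$ with $(1+t^2)/(1+t)^2>\gamma$. Let $J_1,J_2$ be independent labels that take the value $0$ with probability $tp$, the value $1$ with probability $p$, and each of $2,\dots,m+1$ with probability $\alpha=(1-(1+t)p)/m$. For $m>1/\gamma$, the intermediate value theorem gives $p\in(0,1/(1+t))$ with
\[
P(J_1=J_2)=(1+t^2)p^2+m\alpha^2=\gamma .
\]
As $m\to\infty$, $p^2/\gamma\to\tau:=1/(1+t^2)$, and $\alpha$ is of exact order $1/m$. Because $t<2$ and $(1+t)\tau<1$, we can fix $\lambda\in(0,1/2)$ so small that
\begin{equation}\label{lambda}
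(1-\lambda\tau)^2<\min\big\{1-\lambda t\tau,\ (1-\lambda)(2-\lambda-(1+t)\tau)\big\}.
\end{equation}
Put $v_0=1$, $v_1=1-\lambda$, and $v_j=2$ for $j\ge2$. Fix $L$ with $L^2/(1+L^2)>r$. Let $d=am$ and $R=e^{a'm}$, where the integers $a$ and then $a'$ will be chosen large, independently of $m$. Define
\[
\mu(j)=\big(Rj,\ L\sqrt\gamma\,\alpha^{-1}\1_{\{j=2\}},\ \dots,\ L\sqrt\gamma\,\alpha^{-1}\1_{\{j=m+1\}}\big)\in\mathbb R^{m+1},
\]
\[
X_k=\big(\mu(J_k)+Z_k,\ \sqrt{v_{J_k}}\,Z_k'\big)\in\mathbb R^{m+1}\times\mathbb R^d\qquad(k=1,2),
\]
where $Z_k,Z_k'$ are independent standard Gaussian vectors. Any further blocks are independent $N(0,1)$ variables. The coordinate $Rj$ will force the retained labels onto a line, and the last $d$ coordinates will select the diagonal.

We lift each admissible $Q$ to the space of labels and Gaussian variables by its density $w(X)/\gamma$. Conditioning on $J_1=J_2$ gives an admissible law $Q^*$. The constants below depend on $\gamma,t,L,K$, but not on $a$, $a'$ or $m$, once $m$ is large.

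\medskip
\noindent\textit{The determinant.} Let $\Omega_Q=I+\Cov_Q(\mu(J_1),\mu(J_2))$, where $\Cov_Q$ denotes the joint covariance matrix, and let $\Phi(Q)=\log\E_Qv_{J_1}+\log\E_Qv_{J_2}$. We claim that, uniformly over admissible $Q$,
\begin{equation}\label{logdet}
\log\det V(Q)=d\,\Phi(Q)+\log\det\Omega_Q+O(m).
\end{equation}
For a unit vector $h$, the density of $h^TX$ under $Q$ is at most $1/(\gamma\sqrt\pi)$, so $V(Q)\ge cI$. The Gaussian part of $X$ has $Q$-covariance at most $2I/\gamma$. It follows that $c(\Omega_Q\oplus I)\le V(Q)\le C(\Omega_Q\oplus I)$, after reordering the coordinates. Let $Y=(\sqrt{v_{J_1}}Z_1',\sqrt{v_{J_2}}Z_2')$. The Schur complement of $\Cov_Q(Y)$ in $V(Q)$ has size $2m+K$. By monotonicity of Schur complements, its log-determinant is $\log\det\Omega_Q+O(m)$.

The variables $Y_i$ and $Y_iY_j-\E(Y_iY_j\mid J_1,J_2)$, $i\le j$, are orthogonal in $L^2(P)$ and have bounded norms. By Bessel's inequality, $\Cov_Q(Y)$ is within $O(1)$ of $(\E_Qv_{J_1})I_d\oplus(\E_Qv_{J_2})I_d$ in Hilbert--Schmidt norm. Both matrices are at least $cI$, so their log-determinants differ by $O(\sqrt d)$. This is $O(m)$ for $m\ge a$, and (\ref{logdet}) follows.

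\medskip
\noindent\textit{Concentration on a line.} Under $Q^*$ the two labels coincide, so Fischer's inequality gives
\[
\log\det\Omega_{Q^*}\le\log\big(1+2R^2(m+1)^2\big)+2m\log(1+L^2)=2\log R+O(m).
\]
Let $Q$ be an MCD solution and $\Gamma=\Cov_Q(J_1,J_2)$. No pair of labels has $Q$-probability above $t^2\tau<1$, so $\tr\Gamma\ge c$. Hence $\det\Omega_Q\ge\det(I+R^2\Gamma)\ge R^2(c+R^2\det\Gamma)$. Comparing $Q$ with $Q^*$ in (\ref{logdet}), we obtain
\[
am\big(\Phi(Q)-\Phi(Q^*)\big)+\log(c+R^2\det\Gamma)\le Cm .
\]
Since $|\Phi|\le2\log2$, for $a'$ large in terms of $a$ this gives
\begin{equation}\label{two}
\Phi(Q)\le\Phi(Q^*)+C/a,\qquad\det\Gamma\le e^{-3m}.
\end{equation}
By the Cauchy--Binet formula, $\det\Gamma$ is at least the product of the $Q$-probabilities of any three non-collinear lattice points. The label pairs of probability greater than $e^{-m}$ therefore lie on a line $\mathcal L$. Thus $Q((J_1,J_2)\notin\mathcal L)\le(m+2)^2e^{-m}$, and $P((J_1,J_2)\in\mathcal L)\ge\gamma-o(1)$.

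\medskip
\noindent\textit{The line is the diagonal.} Apart from the diagonal and the lines $\{J_k=0\}$ and $\{J_k=1\}$, every line has $P$-probability at most $2tp^2+O(1/m)$. Such lines are excluded because $2t\tau<1$. If $\mathcal L=\{J_2=0\}$, then $Q(J_1=1)\le t\tau+o(1)$, so
\[
e^{\Phi(Q)}\ge1-\lambda t\tau-o(1).
\]
If $\mathcal L=\{J_2=1\}$, then $Q(J_1\le1)\le(1+t)\tau+o(1)$, so
\[
e^{\Phi(Q)}\ge(1-\lambda)(2-\lambda-(1+t)\tau)-o(1).
\]
Since $e^{\Phi(Q^*)}\to(1-\lambda\tau)^2$, both cases contradict (\ref{lambda}) and (\ref{two}) when $a$ is large. The same argument applies with the blocks exchanged. So $\mathcal L$ is the diagonal.

The functions $w$ and $\1_{\{J_1=J_2\}}$ have the same integral. It follows that their $L^1(P)$ distance, and hence their $L^2(P)$ distance, is exponentially small in $m$. Consider the $2m$ coordinates built from the indicators. Their fourth moments are polynomial in $m$, so their covariance matrices under $Q$ and $Q^*$ differ by $o(1)$ in operator norm. Under $Q^*$ this matrix is
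\[
\begin{pmatrix}I+A&A\\A&I+A\end{pmatrix},\qquad A=L^2\big(I-\gamma^{-1}\alpha^2\,\1\1^T\big),
\]
where $\1$ is the vector of $m$ ones. Its $m$ canonical correlations tend uniformly to $L^2/(1+L^2)>r$. The canonical correlations of the full blocks dominate those of subvectors, and $q=O(am)$, so the proof is complete.

\subsection{Proof of Theorem \ref{logbound}}

Let $\theta=\gamma/32$ and $F_k=\{\E(w\mid X_k)<\theta\}$. On $B$ we have
\[
G\ge\int_{U_1\times U_2}w\,dP-2\theta\ge\gamma-4\theta,
\]
so we can take $g=\gamma/2$. Then $u_1,u_2,\varepsilon\le1/16$, and $(\mathcal C_1)$ to $(\mathcal C_3)$ hold with $\ell_1=\ell_2=\sigma=1/4$. With $\kappa=\kappa_\sigma$, both $\omega^2$ and $\chi^2$ are at most $C/\gamma$. Lemma \ref{exchange}(ii) with $\vartheta=(1-\rho_1)/3$ gives the upper bound.

In the examples of the preceding subsection, $cI\le V\le e^{Cm}I$ with constants depending on $\gamma$ and $r$. Hence $1-\rho_1\ge ce^{-Cm}$, while $S_\gamma\ge mr^2$.

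\subsection{Proof of Theorem \ref{light}}

Write $\eta=1-\gamma$.

\subsubsection{The lower bound}

Let $\eta<1/4$, and let $X_1,X_2$ be independent Bernoulli variables with parameter $\sqrt\eta$. All four atoms have mass at least $\eta$, and only $(1,1)$ has mass exactly $\eta$. Every line misses two atoms, so $(\mathcal A_1)$ holds. The admissible laws form a simplex, whose vertices are obtained by removing mass $\eta$ from one atom.

By the Cauchy--Binet formula, $\det V(Q)$ is the third elementary symmetric function of the four masses. Among the vertices, it is therefore smallest only when the mass is removed from the lightest atom $(1,1)$. Since $\log\det V(Q)$ is concave in $Q$, this vertex is the unique MCD solution. Under it, $X_1X_2=0$ and both variables have mean $p=\sqrt\eta/(1+\sqrt\eta)$. Their correlation is $-p/(1-p)=-\sqrt\eta$, so $S_\gamma=\eta$.

\subsubsection{The upper bound}

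Let $\delta=\eta^{1/6}$ be small. All constants are now absolute.

\medskip
\noindent\textit{Step 1: two blocks.} Let $F_k=\{\E(w\mid X_k)<1-\delta\}$. Markov's inequality gives $P_k(F_k)\le\delta^5$. On $B$ we have $G\ge(\delta-\delta^5)^2-\eta\ge g:=\delta^2/2$. Thus $u_k\le2\delta^3$ and $\varepsilon\le2\delta^8$. Lemma \ref{exchange} applies with
\[
\ell_1=\ell_2=\sigma=\tfrac14,\quad\theta=\vartheta=\tfrac12,\quad\kappa=8\delta^3,\quad\omega^2\le4\delta^8,\quad\chi^2\le8\eta .
\]
It gives $S_\gamma\le C\eta$ and $\|M_{12}\|^2\le C\eta$. By (\ref{centre}), $-\log\det V\le C\eta$, so $\tr\psi_\kappa(E_k)\le C\eta$. By (\ref{psi}), the eigenvalues of $E_k$ are then at most $\kappa$, and $\|E_k\|^2\le C\kappa\eta\le C\delta^9$. Centring at $\bar x=(\bar y,\bar z)$ changes the integral in Lemma \ref{exchange}(i) by at most $3\beta$. We obtain, in any coordinates,
\begin{equation}\label{bad}
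\Big\|V_{11}^{-1/2}\int_{B'}(y-\bar y)(z-\bar z)^TdQ\ V_{22}^{-1/2}\Big\|\le C\delta^4\qquad\text{for all }B'\subset B .
\end{equation}

\noindent\textit{Step 2: an operator bound.} Now let $K$ be arbitrary. Choose coordinates so that $Q$ is centred and $f(V)=I$. By Step 1, any division of the blocks into two groups has canonical correlations at most $\rho=C\sqrt\eta$. We use the random sign argument of Bradley \cite{bradley}. Changing the signs of some blocks of a vector $h$ changes $h^TVh$ by a factor of at most $(1+\rho)/(1-\rho)$, and the average over all sign changes is $|h|^2$. Hence
\begin{equation}\label{op}
V\le(1+C\sqrt\eta)\,I .
\end{equation}

\noindent\textit{Step 3: at most $\delta^{-1/3}$ blocks.} Let $a_k=\E(w\mid X_k)$, and let $a_{-k}$ be the conditional expectation of $w$ given all the other blocks. Call $x_k$ \emph{rare} if $a_k(x_k)<1-\delta$; this has probability at most $\delta^5$. Let $\mathcal B$ be the set where at least two blocks are rare, so that $P(\mathcal B)\le K^2\delta^{10}\le\delta^8$. We claim that
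\begin{equation}\label{pair}
\Big\|\int_{\mathcal B}x_kx_\ell^T\,dQ\Big\|\le C\delta^4\qquad(k\ne\ell).
\end{equation}
The set $B_k=\{a_k<1-\delta,\ a_{-k}<1-\delta\}$ is the rectangle of Step 1 for $X_k$ against the other blocks. By (\ref{bad}) and (\ref{op}), each of $\mathcal B\cap B_k$ and $(\mathcal B\cap B_\ell)\setminus B_k$ contributes at most $C\delta^4$.

For the remaining set $A=\mathcal B\setminus(B_k\cup B_\ell)$, put $h=\E(w\1_A\mid X_k,X_\ell)$. By Lemma \ref{bessel}(i), the square of its contribution is at most $\E\big(h^2/(a_ka_\ell)\big)$. We split this expectation into three cases.
\begin{itemize}
\item If neither $x_k$ nor $x_\ell$ is rare, membership of $A$ requires another rare block, so $h\le K\delta^5$. This case contributes at most $4K^2\delta^{10}$.
\item If only $x_k$ is rare, then again $h\le K\delta^5$. Since $\E(h\mid X_k)\le a_k$ and $a_\ell\ge1/2$, this case contributes at most $2K\delta^{10}$. The same bound holds if only $x_\ell$ is rare.
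\item If both are rare, membership of $A$ requires $a_{-k}\ge1/2$. So $h\le P(a_{-k}\ge1/2\mid X_\ell)\le2a_\ell$, and likewise $h\le2a_k$. This case contributes at most $4\delta^{10}$.
\end{itemize}
This proves (\ref{pair}).

Next let $w_0=w\1_{\mathcal B^c}$. If $x_k$ is not rare, then $\E(w_0\mid X_k=x_k)\ge1-\delta-K\delta^5\ge1-2\delta$. So Lemma \ref{bessel}(ii) applies with $\theta=1-2\delta$ and $\eta_0\le\eta+\delta^8$. We apply it to $Q_0=\1_{\mathcal B^c}Q$ and to the blocks centred at their $Q_0$-averages. These averages have squared norms at most $C\delta^8$. Together with (\ref{pair}), this gives
\[
\sqrt{S_\gamma}\le\sqrt{\eta\,(1+CK^2\delta)}+CK\delta^4\le\sqrt\eta\,(1+C\delta^{1/3}).
\]

\noindent\textit{Step 4: any number of blocks.} Assign the blocks independently and uniformly to $K_0=\lfloor\delta^{-1/3}\rfloor$ groups. By Step 3 for the grouped vector, and by (\ref{op}), the sum of $\|V_{k\ell}\|^2$ over pairs $k<\ell$ in different groups is at most $\eta(1+C\delta^{1/3})$. Its expectation is $(1-1/K_0)S_\gamma$. Hence $S_\gamma\le\eta(1+C\eta^{1/18})$.

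\subsection{Proof of Corollary \ref{test}}

Suppose that $P$ has a density. Almost surely, $(\widetilde V_n)$ is bounded and each of its limit points is the covariance matrix of an MCD solution. This is Theorem 4.1 of \cite{cator}, applied to empirical measures as in Section 4.1 of that paper; it does not require uniqueness. Since $S_\gamma$ is a continuous function of $V>0$, (i) follows. The case $\gamma<5/9$ of (ii) follows in the same way from Theorem \ref{main}(ii).

For the other case, let $X$ be the Bernoulli pair above and let $Z$ be independent and uniform on $[-1,1]^2$. The admissible laws for $X$, and those for $X+\varepsilon Z$, are exactly the images of the laws of $(X,Z)$ having density at most $1/\gamma$ with respect to the original joint law. Under each such law, the covariance matrices of $X$ and $X+\varepsilon Z$ differ by $O(\varepsilon)$. The MCD solution for $X$ is unique. By compactness, all MCD solutions for $X+\varepsilon Z$ therefore have $S_\gamma\to1-\gamma$ as $\varepsilon\to0$. Taking $\varepsilon$ small completes the proof.

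\end{document}
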